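\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CS}{\mathcal{CS}}

\title{How Far Upstream Does the Capture Set\\ of an Intersection Reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far from an intersection a group of vehicles can be when a collision among them is already unavoidable. The vehicles follow fixed paths, one per path, with first-order dynamics and speeds in $[u_{\min},u_{\max}]$, where $0<u_{\min}<u_{\max}$. The paths meet in conflict areas of length at most $\ell$. Let $\Lambda=\ell u_{\min}/(u_{\max}-u_{\min})$. Suppose that two paths share at most $r$ areas, and that a vehicle has at most $K$ conflicts on any stretch of length $\Lambda+\ell$. We prove that collisions can be avoided whenever every vehicle is at least $CrK\Lambda$ before its first conflict area, where $C$ is a large absolute constant. The number of vehicles and the length of their routes do not enter. The order $rK\Lambda$ is optimal in the worst case if $r=1$ or $K\ge10$. The safe inputs come from one periodic timetable, computed offline in expected polynomial time, which each vehicle joins without knowing the states of the others. We also give a version of the upper bound for bounded acceleration, and planar layouts for which the required distance grows as the inverse square of the relative speed range.
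\end{abstract}

\section{Introduction}

A system that prevents crashes at an intersection must be able to act on the vehicles before they arrive. If it starts too late, no choice of speeds will keep them apart. The distance at which it has to start determines the range of its sensors and radios. This distance is of particular concern when many routes cross and speeds can be adjusted only slightly. A vehicle then meets many others in the time it needs to give way to one, and the conflicts cannot be resolved one at a time.

Ahn and Del Vecchio \cite{AD16} designed a least restrictive supervisor for intersections with multiple conflict areas. It overrides the drivers when the state is about to enter the \emph{capture set}, the set of states from which every input leads to a collision \cite{Hafner}. Membership in this set is decided by solving a job-shop scheduling problem. The supervisor is non-blocking provided that the initial state is outside the capture set.

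In this paper, we study the \emph{depth} of the capture set, that is, the distance from the intersection beyond which this proviso holds automatically. Scheduling the vehicles greedily bounds the depth in terms of the total number of conflicts along a route, which is $n-1$ when $n$ paths cross pairwise. We show that, if two paths share a bounded number of areas, the total can be replaced by a local count. In the notation of the abstract, the depth is at most $2^{30}rK\Lambda$ for first-order vehicles (Theorem~\ref{thm:upper}). Some layouts have depth at least $K\Lambda$ with $r=1$, and at least $rK\Lambda/80$ for any $r$ and $K\ge10$ (Theorem~\ref{thm:lower}). Thus, when paths cross at most once, no layout of any size is worse, beyond a constant factor, than $K+1$ vehicles at a single conflict area. The constant is far too large for design purposes; the contribution is the scaling law.

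Work on supervisors has concentrated on deciding whether a given state is safe. This problem is NP-hard already for one conflict area \cite{CD12}. For multiple areas, second-order vehicles are treated in \cite{AC20,AD18,Altche}. The safe inputs in \cite{AD18} apply maximum input inside the intersection. In Section~\ref{sec:examples}, we show that for first-order vehicles this restriction can require a distance linear in $n$ on layouts of bounded depth. In \cite{CCD17}, exact verification on a road network is split into smaller problems by separating vehicles that do not conflict. Our bound applies also when every vehicle conflicts with every other. We know of no earlier bound on the depth of a general layout in terms of its local density of conflicts.

The upper bound comes from a periodic timetable, an object studied in general form in \cite{SU89}. Periodic conflict-free patterns for automated traffic have been designed for isolated intersections and grid networks under the name of rhythmic control \cite{RC1,RC2}; see also \cite{Pu}. Theorem~\ref{thm:timetable} gives a timetable of period $O(rK\ell/u_{\max})$ for every layout, with no regularity in the positions of the crossings.

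The closest general results are in packet routing. Leighton, Maggs, and Rao \cite{LMR} proved that packets on fixed paths can be scheduled in time $O(\text{congestion}+\text{dilation})$ with bounded queues; see \cite{Rothvoss} for a simpler proof and \cite{Andrews} for periodic schedules. These works insert random delays at many scales and then slow the schedule down by a constant factor. Such a slowdown is not available when $u_{\max}/u_{\min}$ is close to one. At the other extreme, direct routing \cite{Busch} allows no delay after departure. Our bounds hold uniformly over all speed ranges between these extremes.

Our proof uses a single scale and borrows three ideas. The alternative between Lipschitz graphs and walls of obstacles comes from Lipschitz percolation \cite{Dirr,GH12}. The backtracking algorithm and its analysis follow the approach of \cite{GKM,MT}, with choices that depend on the current configuration as in \cite{AIS,Molloy}. Joining paths by forcing them to cross is a standard device in planar percolation.

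Section~\ref{sec:system} describes the model, and Section~\ref{sec:problem} states the timetable problem and the depth problem. Both are solved in Section~\ref{sec:solution}. Section~\ref{sec:examples} examines two families of layouts, and Section~\ref{sec:conclusions} concludes.

\section{System Definition}\label{sec:system}

We use the model of \cite{AD16}. There are $n$ vehicles, each on its own path, so rear-end collisions are not considered. The position of vehicle $j$ obeys
\begin{equation}\label{eq:dyn}
\dot x_j=u_j,\qquad u_j\in[u_{\min},u_{\max}],\qquad 0<u_{\min}<u_{\max}.
\end{equation}
If conflict area $i$ lies on path $j$, it occupies an interval $(\alpha_{ij},\beta_{ij})$ of length at most $\ell$. Different areas may overlap along a path. If area $i$ lies on two paths $j\neq j'$, we write $(i,j)\leftrightarrow(i,j')$ and call this pair a \emph{conflict}. The conflicts are the disjunctive arcs of \cite{AD16}. We assume that every path has an area and every area lies on at least two paths. The collection of intervals is called a \emph{layout}, and $\alpha_j:=\min_i\alpha_{ij}$ is the \emph{entrance} of path $j$.

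The bad set and the capture set are
\begin{align*}
B&:=\{\mathbf x: x_j\in(\alpha_{ij},\beta_{ij})\text{ and }x_{j'}\in(\alpha_{ij'},\beta_{ij'})\text{ for some }(i,j)\leftrightarrow(i,j')\},\\
\CS&:=\{\mathbf x:\text{every solution of \eqref{eq:dyn} starting at $\mathbf x$ is in $B$ at some }t\ge0\}.
\end{align*}

The natural length scale of the model is
\[
\Lambda:=\frac{\ell\,u_{\min}}{u_{\max}-u_{\min}}.
\]
A vehicle at top speed covers $\Lambda+\ell$ while a vehicle at minimum speed covers $\Lambda$. Hence $\Lambda+\ell$ is the distance needed to gain one area length on another vehicle.

\begin{definition}
The \emph{multiplicity} $r$ of a layout is the largest number of areas common to two paths. Its \emph{load} $K$ is the maximum, over $j$ and $y\in\R$, of the number of conflicts $(i,j)\leftrightarrow(i,j')$ with $\alpha_{ij}\in[y,y+\Lambda+\ell)$.
\end{definition}

\begin{example}
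In the three-vehicle simulation of \cite{AD16}, the speeds lie in $[0.1,0.3]$, and each path has the areas $(10,20)$ and $(32,42)$, one shared with each of the other two paths. Thus $\ell=10$, $\Lambda=5$, and $r=K=1$.
\end{example}

In all proofs, we choose units in which $\ell=u_{\max}=1$, and put $\varepsilon:=1-u_{\min}\in(0,1)$. Then $\Lambda+1=1/\varepsilon$ and $1/u_{\min}=1+1/\Lambda$. A motion of vehicle $j$ is described by the time $T_j(y)$ at which it passes position $y$. It satisfies \eqref{eq:dyn} if and only if
\begin{equation}\label{eq:pace}
y'-y\ \le\ T_j(y')-T_j(y)\ \le\ (1+1/\Lambda)(y'-y)\qquad\text{for all }y<y'.
\end{equation}

\section{Problem Statement}\label{sec:problem}

The first problem asks for motions that can be fixed before the state is known.

\begin{problem}[Timetable design]\label{prob:timetable}
Given a layout, find a short period $\Pi>0$ and functions $S_1,\dots,S_n:\R\to\R$ with the following properties.
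\begin{enumerate}[{Spec} 1.]
\item Each $S_j$ gives the passage times of a solution of \eqref{eq:dyn}.
\item For all integers $\nu_1,\dots,\nu_n$, the motions $T_j=S_j+\nu_j\Pi$ avoid $B$ at all times.
\end{enumerate}
\end{problem}

We call such functions a \emph{timetable}. By Spec~2, each vehicle may choose its integer $\nu_j$ by itself. The second problem is the main question of this paper.

\begin{problem}[Depth]\label{prob:depth}
Determine how large the depth
\[
D^*:=\sup_{\mathbf x\in\CS}\ \min_{j}\,(\alpha_j-x_j)
\]
can be among layouts with multiplicity at most $r$ and load at most $K$.
\end{problem}

If every vehicle is more than $D^*$ before its entrance, a safe input exists, and no smaller distance has this property.

\section{Problem Solution}\label{sec:solution}

We first solve a scheduling problem on a grid in Section~\ref{sec:grid}. The columns of the grid represent positions on a piece of a path, and the rows represent delays. In Section~\ref{sec:timetable}, the pieces are joined into a timetable. Section~\ref{sec:depth} bounds the depth from both sides, and Section~\ref{sec:second} treats bounded acceleration.

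\subsection{Scheduling on a grid}\label{sec:grid}

Fix positive integers $s$ and $\kappa$, and let
\begin{equation}\label{eq:param}
b:=2^{14}\kappa,\qquad N:=2sb.
\end{equation}
The grid consists of the cells $(\xi,z)$ with column $\xi\in\{0,\dots,4N\}$ and row $z\in\{0,\dots,2N\}$. Suppose that some cells are \emph{blocked} and the others are \emph{free}.

\begin{definition}
A \emph{track} is a function $g:\{0,\dots,4N\}\to\{0,\dots,2N-1\}$ with $|g(\xi+1)-g(\xi)|\le1$. It is free if all its cells $(\xi,g(\xi))$ are free. A \emph{wall} is a sequence of at most $4N$ cells that starts in row $0$, changes each coordinate by at most one per step, and contains at least $N$ distinct blocked cells.
\end{definition}

The next lemma is a finite form of the construction in \cite{Dirr,GH12}.

\begin{lemma}\label{lem:wall}
In time polynomial in $N$, one can find either $N$ free tracks, no two of which share a cell, or a wall.
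\end{lemma}

\begin{proof}
Form a directed graph on the grid. An upward arc $(\xi,z)\to(\xi,z+1)$ costs $0$ if $(\xi,z)$ is blocked and $1$ otherwise. A downward arc $(\xi,z)\to(\xi\pm1,z-1)$ costs $0$. Let $d(\xi,z)$ be the least cost of reaching $(\xi,z)$ from row $0$.

Suppose $d\ge N$ throughout row $2N$. For $k=0,\dots,N-1$, let
\[
g_k(\xi):=\max\{z:d(\xi,z)\le k\}\le 2N-1.
\]
The cell $(\xi,g_k(\xi))$ is free, since otherwise the cell above it would also have $d\le k$. The downward arcs give $g_k(\xi\pm1)\ge g_k(\xi)-1$, so $g_k$ is a track. The upward arcs give $g_{k+1}(\xi)\ge g_k(\xi)+1$, so the tracks are disjoint.

Otherwise, a simple path of cost at most $N-1$ leads from row $0$ to row $2N$. It has at least $2N$ upward arcs. Stop it at the tail of the $2N$-th one. The part that remains has $2N-1$ upward arcs, hence at most $2N-1$ downward arcs, and so fewer than $4N$ cells. It contains the $2N$ distinct tails of the first $2N$ upward arcs, of which at most $N-1$ are free. It is therefore a wall.
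\end{proof}

\begin{lemma}\label{lem:regions}
There is a family $\mathcal R$ of at most $(b+1)9^{b-1}$ subsets of $\Z^2$, each with at most $576s^2b$ elements, such that every wall, for every choice of blocked cells, lies in a member of $\mathcal R$.
\end{lemma}

\begin{proof}
Tile $\Z^2$ by squares of side $8s$, starting at the origin. By repeating its last cell, extend a wall to exactly $4N=8sb$ cells, and cut it into $b$ consecutive groups of $8s$ cells. For each group, note the square containing its first cell. There are $b+1$ possibilities for the first square. Each later square equals or touches the preceding one, which leaves $9$ possibilities. Each group lies in the union of its square and the eight around it. These unions have at most $9(8s)^2b$ elements in total.
\end{proof}

Now let $\mathcal P$ be a finite set, whose elements we call \emph{strands}. Each strand $p$ has its own copy of the grid and is to receive a track $g_p$. An \emph{exclusion} is a constraint
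\[
g_p(\xi)-g_q(\xi')\ne c,\qquad p\neq q,\quad c\in\Z.
\]
It involves column $\xi$ of $p$ and column $\xi'$ of $q$. Once $q$ has a track, the exclusion blocks at most one cell of $p$, and vice versa. Algorithm~\ref{alg} places the strands one by one. When it meets a wall, it removes a batch of $b$ strands that contribute to the wall.

\begin{algorithm}[ht]
\caption{$\mathtt{Tracks}$}\label{alg}
\begin{algorithmic}[1]
\While{some strand has no track}
\State let $p$ be the first such strand in a fixed order
\State block the cells of $p$ forbidden by exclusions with strands that have tracks
\If{Lemma~\ref{lem:wall} returns $N$ disjoint free tracks}
\State give $p$ one of them, uniformly at random \Comment{placement round}
\Else \Comment{removal round}
\State take $N$ distinct blocked cells of the wall
\State let $E$ consist of one blocking exclusion for each of these cells
\For{$k=1,\dots,b$}
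\State draw $e_k$ uniformly from $E$, and let $q_k\ne p$ be its other strand
\State erase the track of $q_k$, and delete from $E$ all exclusions involving $q_k$
\EndFor
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:discrete}
Suppose that each pair of strands has at most $s$ exclusions, and each column of each strand is involved in at most $\kappa$ exclusions. Then Algorithm~\ref{alg} stops after an expected number of at most $2|\mathcal P|+1$ rounds, with tracks that satisfy all exclusions.
\end{lemma}

\begin{proof}
Exclusions between strands that have tracks hold at all times, so the output is correct. In a removal round, $E$ starts with $N$ elements and loses at most $s$ per draw. Hence every draw is from at least $N-s(b-1)>N/2$ elements, and $q_1,\dots,q_b$ are distinct.

We keep a record with one entry per round. The entry of a placement round is a blank; the chosen track is not recorded. The entry of a removal round is $((e_1,z_1),\dots,(e_b,z_b))$, where $z_k$ is the row of the cell of $p$ blocked by $e_k$. The entries before a round determine which strands have tracks at its start, and thus which strand $p$ it treats.

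Fix a possible record $\omega$ of $M$ rounds, $\mu$ of which are removal rounds. We claim that
\begin{equation}\label{eq:record}
\Pr[\text{the record begins with }\omega]\le(2/N)^{b\mu}(1/N)^{b\mu}.
\end{equation}
Each pair $(e,z)$ in $\omega$ determines an erased strand $q$, the round in which $q$ was last placed, and a cell through which the track drawn in that round must pass. Mark that round. A track is erased at most once, so $b\mu$ different rounds are marked, and these rounds and their cells depend only on $\omega$. Now expose the rounds in order, conditioning each time on the entire past. In a marked round, the required cell is hit with probability at most $1/N$, because the $N$ tracks on offer are disjoint. In a removal round of $\omega$, the required exclusions are drawn with probability at most $(2/N)^b$. Multiplying these bounds gives \eqref{eq:record}.

Next, we count records. In a removal round, the $b$ blocked cells lie in one member of $\mathcal R$. A pair $(e,z)$ is specified by its cell and by one of at most $\kappa$ exclusions in that column. Given the earlier entries, there are thus at most $|\mathcal R|(576s^2b\kappa)^b$ possible entries. By \eqref{eq:param},
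\[
Q:=|\mathcal R|\,(576s^2b\kappa)^b\Big(\frac{2}{N^2}\Big)^{b}
\le\frac{b+1}{9}\Big(\frac{2592\,\kappa}{b}\Big)^{b}
\le\frac{b+1}{9}\,6^{-b}\le4^{-(b+1)},
\]
where the last step uses $(3/2)^b\ge1+b/2$. Therefore, the records with a prescribed set of $\mu$ removal rounds have total probability at most $Q^\mu\le4^{-(b+1)\mu}$.

After $M$ rounds, $M-(b+1)\mu$ strands have tracks, so $(b+1)\mu\ge M-|\mathcal P|$. There are at most $2^M$ choices for the set of removal rounds. Hence at least $M$ rounds are executed with probability at most $2^M4^{|\mathcal P|-M}=2^{2|\mathcal P|-M}$. Summing $\min\{1,2^{2|\mathcal P|-M}\}$ over $M\ge1$ gives the result.
\end{proof}

\subsection{Solution of Problem~\ref{prob:timetable}}\label{sec:timetable}

\subsubsection{From tracks to long paths}

A strand has bounded length, whereas a path may be arbitrarily long. Requiring consecutive strands to share an endpoint would destroy the disjointness used in \eqref{eq:record}. Instead, we let them overlap and tilt them in opposite directions. They then cross, whichever tracks they receive.

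Consider a finite list of \emph{separations} $(j,a;j',a';c)$, where $j\ne j'$ are vehicles and $a,a',c\in\R$. We call $(j,a)$ and $(j',a')$ the ends of the separation.

\begin{lemma}\label{lem:continuous}
Let $r$ and $K_0$ be positive integers. Suppose that each pair of vehicles has at most $r$ separations, and that for each $j$ and $y$, at most $K_0$ separations have an end $(j,a)$ with $a\in[y,y+1)$. Let $W:=2^{25}rK_0$. Then there are $1$-Lipschitz functions $\varphi_j:\R\to[0,W]$ such that every separation satisfies
\[
\operatorname{dist}\big(\varphi_j(a)-\varphi_{j'}(a')-c,\ W\Z\big)\ge1.
\]
\end{lemma}

\begin{proof}
Take $s=4r$ and $\kappa=16K_0$ in \eqref{eq:param}, so that $N=2^{21}rK_0$ and $W=16N$. By changing each $c$ by a multiple of $W$, assume $|c|\le8N$. Our functions will take values in $[0,6N]$, so $|\varphi_j(a)-\varphi_{j'}(a')-c|\le14N$. It therefore suffices to ensure
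\begin{equation}\label{eq:sep}
|\varphi_j(a)-\varphi_{j'}(a')-c|\ge1.
\end{equation}

For each vehicle $j$ and $h\in\Z$, create a strand $p=(j,h)$ on the interval $I_h:=[4N(h-1),4N(h+1)]$. Its column $\xi$ corresponds to the even integer $4N(h-1)+2\xi$. Given a track $g_p$, let $\psi_p$ be its piecewise linear interpolation on $I_h$. This function is $\frac12$-Lipschitz with values in $[0,2N)$. Define
\[
\lambda_p(a):=2N+\tfrac12(-1)^h(a-4Nh),\qquad f_p:=\lambda_p+\psi_p .
\]
Then $f_p$ is $1$-Lipschitz on $I_h$ with values in $[0,6N]$.

Let $J_h:=I_h\cap I_{h+1}=[4Nh,4N(h+1)]$. The difference $\lambda_{(j,h)}-\lambda_{(j,h+1)}$ equals $2N$ at one endpoint of $J_h$ and $-2N$ at the other. Since $|\psi_{(j,h)}-\psi_{(j,h+1)}|<2N$, the functions $f_{(j,h)}$ and $f_{(j,h+1)}$ agree somewhere in $J_h$. Let $a_{j,h}$ be the first such point, and set $\varphi_j:=f_{(j,h)}$ on $[a_{j,h-1},a_{j,h}]$. This function is continuous and $1$-Lipschitz. For $a\in[4Nh,4N(h+1))$, say that the two strands $(j,h)$ and $(j,h+1)$ \emph{cover} $(j,a)$. Then $\varphi_j(a)=f_p(a)$ for one of the two covering strands $p$.

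It remains to choose the tracks. Take a separation, a strand $p$ covering $(j,a)$, and a strand $q$ covering $(j',a')$. Let $\hat a$ be the even integer with $a\in[\hat a-1,\hat a+1)$. It corresponds to a column $\xi$ of $p$, and $|\psi_p(a)-g_p(\xi)|\le\frac12$. Define the column $\xi'$ of $q$ in the same way, and put $\tilde c:=c-\lambda_p(a)+\lambda_q(a')$. For each of the at most four integers $c'$ in $(\tilde c-2,\tilde c+2)$, impose the exclusion $g_p(\xi)-g_q(\xi')\ne c'$. These exclusions imply
\[
|f_p(a)-f_q(a')-c|\ge|g_p(\xi)-g_q(\xi')-\tilde c|-1\ge1.
\]
Imposing them for all four pairs $(p,q)$ gives \eqref{eq:sep}.

Each pair of strands has at most $4r=s$ exclusions. At most $2K_0$ ends are rounded to a given column, and each contributes at most $2\cdot4$ exclusions there, for a total of at most $16K_0=\kappa$. Lemma~\ref{lem:discrete} supplies tracks for the finitely many strands that occur in exclusions. All other strands receive the zero track.
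\end{proof}

\subsubsection{The timetable}

\begin{theorem}\label{thm:timetable}
Every layout with multiplicity $r$ and load $K$ has a timetable of period
\[
\Pi=2^{30}\,rK\,\ell/u_{\max}.
\]
Its motions have continuous speed and acceleration of magnitude at most $(u_{\max}-u_{\min})^2/(8\ell)$. For rational data, a description from which the timetable can be evaluated in polynomial time can be computed in expected polynomial time.
\end{theorem}

\begin{proof}
For a $1$-Lipschitz function $\varphi$, define
\[
\bar\varphi(a):=\int_{-1/2}^{1/2}\varphi(a+\zeta)\,d\zeta,\qquad
S[\varphi](y):=\Big(1+\frac\varepsilon2\Big)y+4\,\bar\varphi\Big(\frac{\varepsilon y}{8}\Big).
\]
We have $|\bar\varphi-\varphi|\le\frac14$. The derivative $\bar\varphi'(a)=\varphi(a+\frac12)-\varphi(a-\frac12)$ is bounded by $1$ in magnitude and is $2$-Lipschitz. Hence $S=S[\varphi]$ satisfies $1\le S'\le1+\varepsilon$, and $|S''|\le\varepsilon^2/8$ almost everywhere. Since $\varepsilon<1/\Lambda$, condition \eqref{eq:pace} holds. The speed $1/S'$ is continuous, and the acceleration $-S''/(S')^3$ has magnitude at most $\varepsilon^2/8$.

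For each conflict $(i,j)\leftrightarrow(i,j')$, create the separation with
\[
a=\frac{\varepsilon\alpha_{ij}}8,\qquad a'=\frac{\varepsilon\alpha_{ij'}}8,\qquad
c=\frac14\Big(1+\frac\varepsilon2\Big)(\alpha_{ij'}-\alpha_{ij}).
\]
A unit interval of $a$ corresponds to a stretch of length $8/\varepsilon=8(\Lambda+1)$. Lemma~\ref{lem:continuous} thus applies with $K_0=8K$ and $W=2^{28}rK$. Let $S_j:=S[\varphi_j]$ and $\Pi:=4W$. Spec~1 has been checked above. For every conflict,
\[
S_j(\alpha_{ij})-S_{j'}(\alpha_{ij'})=4\big(\bar\varphi_j(a)-\bar\varphi_{j'}(a')-c\big)
\]
is at distance at least $4(1-\frac14-\frac14)=2$ from $\Pi\Z$. So, for any $\nu_j$ and $\nu_{j'}$, the two vehicles enter area $i$ at least two time units apart. Each spends at most $1+\varepsilon<2$ time units inside. This proves Spec~2.

Algorithm~\ref{alg} is run on at most four strands per conflict, and $N=O(rK)$ is polynomial in the number of conflicts. The resulting tracks describe the timetable. To evaluate $S_j$ at a point, one integrates an explicit piecewise linear function determined by a bounded number of tracks.
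\end{proof}

\subsection{Solution of Problem~\ref{prob:depth}}\label{sec:depth}

\subsubsection{Upper bound}

\begin{theorem}\label{thm:upper}
Consider the dynamics \eqref{eq:dyn} on a layout with multiplicity $r$ and load $K$. If $\alpha_j-x_j\ge2^{30}rK\Lambda$ for all $j$, then $\mathbf x\notin\CS$. In particular, $D^*\le2^{30}rK\Lambda$. Given the timetable, the safe input of vehicle $j$ depends only on $x_j$ and the time.
\end{theorem}

\begin{proof}
Let $d_j:=\alpha_j-x_j$. By choosing a constant speed, vehicle $j$ can reach $\alpha_j$ at any time in $[d_j,d_j+d_j/\Lambda]$. This interval has length at least $\Pi$, so it contains $S_j(\alpha_j)+\nu_j\Pi$ for some integer $\nu_j$. Let the vehicle arrive at that time and then follow $S_j+\nu_j\Pi$. It is in no conflict area before it arrives, so Spec~2 excludes all collisions.
\end{proof}

For the supervisor of \cite{AD16}, the theorem provides the initial safe input that the non-blocking property assumes. It also shows that, with sampling time $\tau$, no override occurs while every vehicle is at least $2^{30}rK\Lambda+u_{\max}\tau$ before its entrance.

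\subsubsection{Lower bound}

In all layouts below, every area has length $1$ and every $\alpha_{ij}$ is nonnegative. Two vehicles that do not collide must then enter a common area at least one time unit apart.

\begin{lemma}\label{lem:gap}
Suppose that every collision-free motion that starts from negative positions satisfies $|T_j(0)-T_{j'}(0)|\ge\gamma>0$ for all $j\ne j'$. Then $D^*\ge(n-1)\gamma\Lambda$.
\end{lemma}

\begin{proof}
Start all vehicles at $-d$, where $0<d<(n-1)\gamma\Lambda$. By \eqref{eq:pace}, the $n$ times $T_j(0)$ lie in an interval of length $d/\Lambda<(n-1)\gamma$. Two of them are less than $\gamma$ apart, so the state is in $\CS$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\ell>0$ and $0<u_{\min}<u_{\max}$, and consider the dynamics \eqref{eq:dyn}.
\begin{enumerate}[(a)]
\item For every $K\ge1$, some layout with multiplicity $1$ and load $K$ has $D^*\ge K\Lambda$.
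\item For every $r\ge1$ and $K\ge10$, some layout with multiplicity at most $r$ and load at most $K$ has $D^*\ge rK\Lambda/80$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $K+1$ vehicles share one area located at $(0,1)$, and apply Lemma~\ref{lem:gap} with $\gamma=1$.

For (b), let $n:=\lfloor K/10\rfloor+1$ and $h:=\lfloor(r-1)/2\rfloor$. Give each pair $j<j'$ its own $2h+1\le r$ areas, numbered $i=0,\dots,2h$. We place them so that the pair contributes at most $10$ conflicts to any half-open stretch of length $\Lambda+1$, and so that every collision-free motion satisfies
\begin{equation}\label{eq:pairgap}
|T_j(0)-T_{j'}(0)|\ge1+h/2.
\end{equation}
The load is then at most $10(n-1)\le K$. Since $1+h/2\ge r/4$ and $n-1\ge K/20$, Lemma~\ref{lem:gap} gives the result.

Suppose $\Lambda<4$. Put $\alpha_{ij}:=i/2$ and $\alpha_{ij'}:=h-i/2$. The count of $10$ holds because $\Lambda+1<5$. Areas $i$ and $i+1$ have a common point $y$ on path $j$ and a common point $y'$ on path $j'$. In either area, $j$ passes first if and only if $T_j(y)<T_{j'}(y')$. Hence the same vehicle passes first in all the areas. If it is $j$, area $2h$ gives $T_{j'}(0)\ge T_j(h)+1\ge T_j(0)+h+1$. If it is $j'$, area $0$ gives the symmetric inequality. Thus \eqref{eq:pairgap} holds.

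Suppose $\Lambda\ge4$. Put $\eta:=\Lambda/8$, $\alpha_{ij}:=i(\eta+1)$, and $\alpha_{ij'}:=h+i\eta$. The count of $10$ holds because $\Lambda+1\le10\eta$. Let $F_i:=T_j(\alpha_{ij})-T_{j'}(\alpha_{ij'})$. By \eqref{eq:pace},
\[
\frac78=1-\frac\eta\Lambda\le F_{i+1}-F_i\le1+\frac{\eta+1}\Lambda\le\frac{11}8 .
\]
Since $|F_i|\ge1$ for all $i$, these numbers have a common sign. Also, $F_0=T_j(0)-T_{j'}(h)$, so \eqref{eq:pace} gives
\[
F_0+h\le T_j(0)-T_{j'}(0)\le F_0+5h/4.
\]
If the sign is positive, $T_j(0)-T_{j'}(0)\ge1+h$. If it is negative, $F_0\le F_{2h}-7h/4\le-1-7h/4$, and so $T_j(0)-T_{j'}(0)\le-1-h/2$. Again \eqref{eq:pairgap} holds.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case depth is $\Theta(rK\Lambda)$ if $r=1$ or $K\ge10$. In these cases, a supervisor that knows the whole state improves the worst-case distance by at most a constant factor over a fixed timetable. The period in Theorem~\ref{thm:timetable} is also of optimal worst-case order in these cases, since the proof of Theorem~\ref{thm:upper} applies to any timetable.

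\subsection{Second-order dynamics}\label{sec:second}

The same timetable can be used by vehicles with bounded acceleration.

\begin{theorem}\label{thm:second}
Replace \eqref{eq:dyn} by $|\ddot x_j|\le A$ and $\dot x_j\in[u_{\min},u_{\max}]$, where $A\ge(u_{\max}-u_{\min})^2/(8\ell)$. If $\alpha_j-x_j\ge2^{32}rK(\Lambda+\ell)$ for all $j$, then a safe input exists for all initial speeds in $[u_{\min},u_{\max}]$.
\end{theorem}

\begin{proof}
We use the notation in the proof of Theorem~\ref{thm:timetable}; here $A\ge\varepsilon^2/8$. Vehicle $j$ first changes its speed to $v:=1/(1+\varepsilon/2)\in[u_{\min},1]$. This takes a distance of at most $(1-u_{\min}^2)/(2A)\le8/\varepsilon$. Let $t_0$ and $y_0$ be the resulting time and position, and let $a_0:=\varepsilon y_0/8$. Write
\[
t_0-(1+\varepsilon/2)y_0=4\theta+\nu_j\Pi,\qquad\theta\in[0,W),\quad\nu_j\in\Z.
\]
Let $\varphi$ equal $\theta$ up to $a_0+\frac12$, equal $\varphi_j$ from $a_0+\frac12+W$ on, and be affine in between. It is $1$-Lipschitz because $\theta$ and the values of $\varphi_j$ lie in $[0,W]$. The motion $S[\varphi]+\nu_j\Pi$ therefore respects the speed and acceleration bounds. It passes $y_0$ at time $t_0$ with speed $v$, and it coincides with $S_j+\nu_j\Pi$ from position $y_0+8(W+1)/\varepsilon$ on. The total distance used is at most $8(W+2)/\varepsilon\le2^{32}rK(\Lambda+1)$. Thus each vehicle is on the timetable by its entrance, and Spec~2 applies.
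\end{proof}

For smaller $A>0$, the vehicles can first accelerate to $u_{\max}$, which takes a distance of at most $u_{\max}^2/(2A)$. The theorem then applies with $u_{\min}$ raised to $u_{\max}-\sqrt{8\ell A}$, and with $\Lambda$ and $K$ computed for this narrower range.

\section{Examples}\label{sec:examples}

This section applies the results to two families of layouts, with the dynamics \eqref{eq:dyn}.

\subsection{Planar layouts with separated crossings}

The layouts in Theorem~\ref{thm:lower} use overlapping areas, or areas shared by many vehicles. We now exclude both. For $\sigma\ge\ell$, call a layout \emph{$\sigma$-separated} if each area lies on exactly two paths, two paths share at most one area, and the entries $\alpha_{ij}$ on each path are at least $\sigma$ apart.

The following planar layout, which we call the \emph{weave}, is $\sigma$-separated. Take $n\ge2$ parallel lanes at spacing $\sigma/\sqrt2$, divided lengthwise into $n$ stages of length $\sigma/\sqrt2$. In stage $k$, the paths in lanes $h$ and $h+1$ exchange lanes along the diagonals of a square, for every $h\equiv k\pmod2$ with $1\le h<n$. A path in an outer lane that takes part in no exchange makes a right-angled detour outward. Every path then has length $\sigma$ in every stage. We center an area of length $\ell$ at each crossing, and choose the origins so that an area of stage $k$ is $((k-1)\sigma,(k-1)\sigma+\ell)$ on both of its paths.

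The exchanges are the $n(n-1)/2$ comparators of the odd--even transposition sorting network \cite[Section~5.3.4]{Knuth}. On the reversed input, each of them must remove one inversion. Hence every two paths cross exactly once.

\begin{theorem}\label{thm:planar}
Let $\ell\le\sigma\le\Lambda/2$. Every $\sigma$-separated layout has $D^*\le2^{31}\Lambda^2/\sigma$, and some weave has $D^*\ge\Lambda^2/(8\sigma)$.
\end{theorem}

\begin{proof}
A $\sigma$-separated layout has $r=1$ and $K\le\lceil(\Lambda+1)/\sigma\rceil\le\Lambda/\sigma+2\le2\Lambda/\sigma$. Theorem~\ref{thm:upper} gives the upper bound.

Take the weave with $n-1=\lfloor\Lambda/(2\sigma)\rfloor\ge\Lambda/(4\sigma)$. Two vehicles enter their common area at the same position $y\in[0,\Lambda/2]$, so $|T_j(y)-T_{j'}(y)|\ge1$ in a collision-free motion. By \eqref{eq:pace}, $T_j(y)-T_j(0)-y\in[0,\frac12]$, and likewise for $j'$. Thus $|T_j(0)-T_{j'}(0)|\ge\frac12$, and Lemma~\ref{lem:gap} gives the lower bound.
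\end{proof}

For fixed $\ell$ and $\sigma$, the worst-case depth is therefore of order $(1-u_{\min}/u_{\max})^{-2}$ as the speed range shrinks. The theorem also shows that the load cannot be measured on stretches much shorter than $\Lambda$: a weave has at most one conflict on any half-open stretch of length $\sigma$.

Speed changes inside the intersection are essential. Fix $\sigma$ and the speed range, and let $n$ grow through even values, so that every entrance of the weave is at $0$. By Theorem~\ref{thm:upper}, $D^*$ stays bounded. If all vehicles must travel at $u_{\max}$ beyond their entrances, the times $T_j(0)$ must be pairwise at least $\ell/u_{\max}$ apart. The argument of Lemma~\ref{lem:gap} then shows that a distance of $(n-1)\Lambda$ is needed.

\subsection{Hard instances far from the intersection}

By Theorem~\ref{thm:upper}, verification is trivial beyond the distance $2^{30}K\Lambda$ when $r=1$. It is still hard at the distance $(1-o(1))K\Lambda$.

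\begin{proposition}
Fix rational $\ell,u_{\min},u_{\max}$ and an integer $q\ge3$, and let $K=q+\lceil\sqrt q\,\rceil-1$. Deciding whether $\mathbf x\notin\CS$ is NP-hard for layouts with multiplicity $1$ and load at most $K$, even if $\alpha_j-x_j=(q-1)\Lambda$ for all $j$.
\end{proposition}

\begin{proof}
Deciding $q$-colorability is NP-complete for graphs of maximum degree at most $q+\lceil\sqrt q\,\rceil-1$ \cite{EHK}. Given such a graph without isolated vertices, take a vehicle for each vertex and an area for each edge, located at $(0,1)$ on both paths. The possible entry times form a common interval $[d,d+q-1]$. In a collision-free motion, $\lfloor T_j(0)-d\rfloor$ is a proper coloring with the colors $0,\dots,q-1$. Conversely, given such a coloring, let a vehicle of color $k$ enter at time $d+k$ and cross at top speed.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For first-order vehicles on fixed paths, the capture set has depth $O(rK\Lambda)$, whatever the number of vehicles and the length of their routes. This order is attained if $r=1$ or $K\ge10$. Vehicles that all start beyond this distance need only a common clock and a timetable computed in advance.

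The guarantee concerns states in which all vehicles are upstream. It does not cover vehicles that are already inside the intersection and off the timetable, and the model omits rear-end collisions and uncertainty. Two questions remain within the model. The first is the best constant for $r=1$, which we have only placed between $1$ and $2^{30}$. The second is whether the inverse-square lower bound of Theorem~\ref{thm:planar} persists when all paths are straight lines.

\begin{thebibliography}{99}\small

\bibitem{AIS} D.~Achlioptas, F.~Iliopoulos, and A.~Sinclair. Beyond the Lov\'asz local lemma: Point to set correlations and their algorithmic applications. In \emph{Proc. FOCS}, 2019.

\bibitem{AC20} H.~Ahn and A.~Colombo. Abstraction-based safety verification and control of cooperative vehicles at road intersections. \emph{IEEE Trans. Automat. Control}, 65, 2020.

\bibitem{AD16} H.~Ahn and D.~Del Vecchio. Semi-autonomous intersection collision avoidance through job-shop scheduling. In \emph{Proc. HSCC}, 2016. arXiv:1510.07026.

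\bibitem{AD18} H.~Ahn and D.~Del Vecchio. Safety verification and control for collision avoidance at road intersections. \emph{IEEE Trans. Automat. Control}, 63, 2018. arXiv:1612.02795.

\bibitem{Altche} F.~Altch\'e, X.~Qian, and A.~de La Fortelle. An algorithm for supervised driving of cooperative semi-autonomous vehicles (extended). arXiv:1706.08046, 2017.

\bibitem{Andrews} M.~Andrews, A.~Fern\'andez, M.~Harchol-Balter, T.~Leighton, and L.~Zhang. General dynamic routing with per-packet delay guarantees of $O(\text{distance}+1/\text{session rate})$. \emph{SIAM J. Comput.}, 30, 2000.

\bibitem{Busch} C.~Busch, M.~Magdon-Ismail, M.~Mavronicolas, and P.~Spirakis. Direct routing: Algorithms and complexity. \emph{Algorithmica}, 45, 2006.

\bibitem{RC1} X.~Chen, M.~Li, X.~Lin, Y.~Yin, and F.~He. Rhythmic control of automated traffic, Part I: Concept and properties at isolated intersections. \emph{Transportation Sci.}, 55, 2021.

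\bibitem{CCD17} A.~Colombo, G.~R.~de Campos, and F.~Della Rossa. Control of a city road network: Distributed exact verification of traffic safety. \emph{IEEE Trans. Automat. Control}, 62, 2017.

\bibitem{CD12} A.~Colombo and D.~Del Vecchio. Efficient algorithms for collision avoidance at intersections. In \emph{Proc. HSCC}, 2012.

\bibitem{Dirr} N.~Dirr, P.~W.~Dondl, G.~R.~Grimmett, A.~E.~Holroyd, and M.~Scheutzow. Lipschitz percolation. \emph{Electron. Commun. Probab.}, 15, 2010.

\bibitem{EHK} T.~Emden-Weinert, S.~Hougardy, and B.~Kreuter. Uniquely colourable graphs and the hardness of colouring graphs of large girth. \emph{Combin. Probab. Comput.}, 7, 1998.

\bibitem{GH12} G.~R.~Grimmett and A.~E.~Holroyd. Geometry of Lipschitz percolation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48, 2012.

\bibitem{GKM} J.~Grytczuk, J.~Kozik, and P.~Micek. New approach to nonrepetitive sequences. \emph{Random Structures Algorithms}, 42, 2013.

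\bibitem{Hafner} M.~R.~Hafner, D.~Cunningham, L.~Caminiti, and D.~Del Vecchio. Cooperative collision avoidance at intersections: Algorithms and experiments. \emph{IEEE Trans. Intell. Transp. Syst.}, 14, 2013.

\bibitem{Knuth} D.~E.~Knuth. \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}. Addison-Wesley, 2nd edition, 1998.

\bibitem{LMR} F.~T.~Leighton, B.~M.~Maggs, and S.~B.~Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14, 1994.

\bibitem{RC2} X.~Lin, M.~Li, Z.-J.~M.~Shen, Y.~Yin, and F.~He. Rhythmic control of automated traffic, Part II: Grid network rhythm and online routing. \emph{Transportation Sci.}, 55, 2021. arXiv:2010.05416.

\bibitem{Molloy} M.~Molloy. The list chromatic number of graphs with small clique number. \emph{J. Combin. Theory Ser. B}, 134, 2019.

\bibitem{MT} R.~A.~Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM}, 57, 2010.

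\bibitem{Pu} F.~Pu, Z.~Li, S.~Rathinam, M.~Zheng, and Y.~Zhou. Cyclic modulation control of multi-conflict connected automated traffic. arXiv:2601.07114, 2026.

\bibitem{Rothvoss} T.~Rothvo{\ss}. A simpler proof for $O(\text{congestion}+\text{dilation})$ packet routing. In \emph{Proc. IPCO}, 2013. arXiv:1206.3718.

\bibitem{SU89} P.~Serafini and W.~Ukovich. A mathematical model for periodic scheduling problems. \emph{SIAM J. Discrete Math.}, 2, 1989.

\end{thebibliography}
\end{document}
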